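# How Long Players with Limited Memory Take to Settle

Claude

*Autonomous unpublished manuscript*

JEL: C72, D83

## Abstract

Huck and Sarin showed that players who remember the last $H$ payoffs of each strategy, and rank strategies by a monotonic rule, converge to a limited memory equilibrium in every generic game. We determine how long this can take. In every generic game the worst-case settling time, over initial memories and monotonic rules that never tie two strategies, is $(\kappa+o(1))^H$. Here $\kappa$ is an integer read from the payoff table. When rules may tie and ties are broken at random, the worst-case expected time in a generic game is polynomially bounded in $H$ if $\kappa=1$ and exponential otherwise. For random tie-breaking we also characterize the finite games, generic or not, in which play converges for all memory lengths, monotonic rules and initial memories.

## 1 Introduction

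A convergence theorem describes behavior only after the players have had time to converge. When players learn from a finite memory, it is natural to ask how this time depends on the amount they remember.

We study the question in the model of Huck and Sarin (1999, 2004). Each player records the last $H$ payoffs earned by each of her strategies. She scores these records by a monotonic rule, such as their average, and chooses a strategy with the highest score. Huck and Sarin's main result is that, in every generic game, play converges to a limited memory equilibrium (LME). In such games the LME are the profiles that give every player at least her pure maxmin payoff. The result gives no rate, and it does not say which other games have the same property.

Our main result gives the exact exponential rate in every generic game, for rules that never tie two strategies. Call a subgame *viable* if none of its strategies is uniformly dominated within it, and each can earn within it at least its owner's maxmin payoff. Divide the number of profiles in a viable subgame by the size of its largest strategy set, and let $\kappa$ be the largest such ratio. We show that the worst-case settling time $T(H)$ satisfies

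$$\lim_{H\to\infty}T(H)^{1/H}=\kappa .$$

For instance, $\kappa=2$ in the Prisoner's Dilemma. In a two-player game without uniformly dominated strategies, $\kappa$ is the size of the smaller strategy set.

We then allow tied scores, broken at random as in Huck and Sarin. Play converges for all memory lengths, monotonic rules and initial memories if and only if the game contains no *stalemate*, a configuration modeled on matching pennies. Generic games contain none, so this includes their convergence theorem. In generic games the condition $\kappa=1$ still separates polynomial from exponential worst-case expected time.

The slow rules are specially constructed, and they must depend on the order of the remembered payoffs. In the absence of ties, rules that ignore this order settle in polynomial time. For the average rule the resulting bound in $2\times2$ games is quadratic, and this order is attained.

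The model originates in Sarin (2000), who proves convergence to the maxmin strategy in decision problems. Vostroknutov (2005) estimates rates of convergence for a related one-person model. From Huck and Sarin we take two ideas: the score of a repeatedly abandoned strategy declines, and ties can be analyzed by repeating play until memories are constant. The closure property of a stalemate resembles the satisficing paths of Yongacoglu, Arslan and Yüksel (2021). Hart and Mansour (2010) give lower bounds on the time that uncoupled procedures need to reach Nash equilibrium. Their bounds concern the number of players, whereas we fix the game and lengthen the memory.

Our lower bound borrows two combinatorial devices. Elishco, Gabrys, Yaakobi and Médard (2021) use the Lovász local lemma to obtain long words in which no window is repeated. We need windows that are pairwise *incomparable*, simultaneously in the payoff records of all strategies of each player. To compare different strategies we plant long runs, as Ellis, Kalai and Narayanan (2020) do in constructing symmetric intersecting families.

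Section 2 sets out the model and Section 3 proves the main result. Section 4 treats ties, and Section 5 treats familiar rules. Section 6 describes the limits of the results, and Section 7 concludes.

## 2 The Model

A finite game $\Gamma$ has players $i=1,\dots,n$, strategy sets $S^i$ of size $J_i$, and payoffs $u^i:S\to\mathbb R$, where $S=\times_i S^i$. We take the strategy sets to be disjoint, and put $J=\sum_iJ_i$ and $d=J-n$. For $a\in S^i$ let

$$V(a)=\{u^i(a,s^{-i}):s^{-i}\in S^{-i}\}.$$

Player $i$'s maxmin payoff is $\max_{a\in S^i}\min V(a)$. The game is *generic* if each $u^i$ is one-to-one.

A *state* $m$ assigns to each strategy $a$ a memory $m(a)\in V(a)^H$, listed from oldest to newest. We write $c\mathbf 1$ for the vector $(c,\dots,c)$.

**Definition 1** An evaluation rule $f^i:\mathbb R^H\to\mathbb R$ is *monotonic* if $x\ge y$ implies $f^i(x)\ge f^i(y)$, with strict inequality when $x$ exceeds $y$ in every coordinate. It is *tie-free* if $f^i(x)\ne f^i(y)$ whenever $x\in V(a)^H$ and $y\in V(b)^H$ for distinct $a,b\in S^i$.

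All rules below are monotonic, and they may differ across players. In a generic game the minimum and maximum rules are tie-free, and any monotonic rule becomes tie-free on adding $w\cdot x$, for almost every positive vector $w$. The average rule is tie-free for all $H$ in almost every game.

The *evaluation* of $a\in S^i$ is $f^i(m(a))$. Let $B^i(m)$ be the set of player $i$'s strategies with the highest evaluation. The initial state $m(0)$ is arbitrary. In period $t\ge1$ player $i$ chooses $s^i(t)\in B^i(m(t-1))$. She then deletes the oldest entry in that strategy's memory and appends $u^i(s(t))$. This gives $m(t)$. A *path* is any sequence of play consistent with these requirements. Under *random tie-breaking* the players choose independently given the past, and each best strategy has probability at least a fixed $\delta>0$.

**Definition 2** A state $m$ *rests* at $s$ if $B^i(m)=\{s^i\}$ and $m(s^i)=u^i(s)\mathbf 1$ for all $i$. A profile at which some state rests is an *LME*. Play *converges to an LME* if it reaches a resting state.

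The *settling time* $\tau$ is the first period from which the profile never changes, with $\tau=\infty$ if there is none. If $m(t)$ rests, then $\tau\le t+1$. Conversely, if $\tau<\infty$, the state is constant from period $\tau+H-1$ on. It is then a resting state if the rules are tie-free, and almost surely so under random tie-breaking.

A *run* is a maximal interval of periods with the same profile. Player $i$ *switches* at $t$ if $s^i(t+1)\ne s^i(t)$. She is *forced out* of $s^i(t)$ at $t$ if $s^i(t)\notin B^i(m(t))$. A path is *inertial* if players switch only when forced out. With tie-free rules the initial state determines the path, and this path is inertial.

## 3 The Time to Equilibrium

A *subgame* is a product $A=\times_iA^i$ of nonempty sets $A^i\subseteq S^i$. For $a\in A^i$, let $\mathrm{hi}(a)$ and $\mathrm{lo}(a)$ be the largest and smallest values of $u^i(a,s^{-i})$ over $s^{-i}\in A^{-i}$. For $b\in S^i\setminus A^i$, let $\mathrm{lo}(b)=\min V(b)$.

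**Definition 3** The subgame $A$ is *viable* if $\mathrm{hi}(a)\ge\mathrm{lo}(b)$ for all $i$, all $a\in A^i$ and all $b\in S^i$. The *index* of $\Gamma$ is

$$\kappa=\max_{A\text{ viable}}\ \frac{|A|}{\max_i|A^i|}=\max_{A\text{ viable}}\ \min_i|A^{-i}| .$$

A single profile is viable exactly when it gives everyone at least her maxmin payoff. Hence viable subgames exist, and $\kappa$ is a positive integer. A strategy is uniformly dominated when its best payoff is below the worst payoff of another strategy of the same player. If $\Gamma$ has no such strategy, then $S$ is viable and $\kappa=|S|/\max_iJ_i$.

**Proposition 1** *For every finite game $\Gamma$ there is a constant $C$ with the following properties.*

*(i) For every $H$, all monotonic rules and every initial state, each inertial path satisfies*
$$\tau\le C\,H^{d+1}\kappa^H .$$

*(ii) If $\Gamma$ is generic, then for every $H\ge2$ there are tie-free rules, strictly increasing in every coordinate, and an initial state such that*
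$$\tau\ge\kappa^H\exp\bigl(-C\sqrt H\log H\bigr).$$

*In particular, if $\Gamma$ is generic and $T(H)$ is the largest settling time over tie-free monotonic rules and initial states, then $T(H)^{1/H}\to\kappa$.*

The upper bound needs two lemmas. Let $c^i(m)$ be player $i$'s second highest evaluation, counted with multiplicity, with $c^i=-\infty$ if $J_i=1$. Let $G^i(m)$ be the set of her strategies with evaluation at least $c^i(m)$. Thus $B^i\subseteq G^i$, and $|G^i|\ge2$ if $J_i\ge2$.

**Lemma 1** *The following hold along every path.*

*(a) $c^i(m(t))$ is nonincreasing in $t$.*

*(b) Suppose $i$ uses $a$ in period $t$ and is not forced out. Then $c^i$ and $G^i$ do not change in that period. Moreover, $B^i(m(t))=\{a\}$ if the new evaluation of $a$ exceeds $c^i$, and $B^i(m(t))=G^i$ if it equals $c^i$.*

*(c) The evaluations with which a player is successively forced out of a given strategy are strictly decreasing.*

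*(d) If the path is inertial, every finite run has length at most $H$.*

**Proof.** When $i$ chooses $a$, the number $c^i$ is the highest evaluation among her other strategies. Those evaluations do not change during the period. She is therefore forced out exactly when the new evaluation of $a$ is below the old $c^i$. These facts give (a) and (b).

Suppose she is forced out of $a$ with evaluation $v$. When she next chooses $a$, its evaluation is still $v$ and is highest. By (a), $c^i\le v$ from then on. So if she is forced out of $a$ again, its evaluation is below $v$. This proves (c).

If a run of more than $H$ periods ends at $t$, then $m(t)=m(t-1)$. Nobody is forced out at $t$, so the path is not inertial. This proves (d). $\square$

The *support* of a finite interval of periods is the subgame formed by the strategies used in it. If the support is $A$, the *rank* of the interval is $\sum_i(|A^i|-1)\le d$. The interval is *saturated* if, at its start, every strategy of $A$ remembers only payoffs that it can earn at profiles in $A$. This then remains true throughout the interval.

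**Lemma 2** *Along every path, the support of a saturated interval is viable. An interval of rank $r$ that has no saturated subinterval of positive rank meets at most $(2H+2)^r$ runs.*

**Proof.** During a saturated interval with support $A$, we have $m(a)\le\mathrm{hi}(a)\mathbf 1$ for $a\in A^i$ and $m(b)\ge\mathrm{lo}(b)\mathbf 1$ for all $b\in S^i$. If $\mathrm{hi}(a)<\mathrm{lo}(b)$, monotonicity prevents $a$ from being used. Hence $A$ is viable.

We prove the second claim by induction on $r$. The case $r=0$ is immediate. Let $I$ have support $A$ and rank $r\ge1$. Let $I'$ be the shortest initial segment of $I$ in which every strategy of $A$ is used at least $H$ times, or $I'=I$ if there is none.

In either case, some strategy of $A$ is used at most $H$ times in $I'$. Removing the periods in which it is used leaves at most $H+1$ subintervals of $I'$, each of rank less than $r$. The remainder $I\setminus I'$, if nonempty, also has rank less than $r$. Otherwise its support would be $A$, and it would be saturated.

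Thus $I$ consists of at most $H+2$ intervals of smaller rank and at most $H$ single periods. It meets at most $(H+2)(2H+2)^{r-1}+H\le(2H+2)^r$ runs. $\square$

**Proof of Proposition 1(i).** Call a switch at $t$ *narrow* if the memory of the abandoned strategy in $m(t)$ has at most $\kappa$ distinct entries. Each strategy has at most $2^{|S|}\kappa^H$ such memories. By Lemma 1(c), none occurs at two switches from that strategy. So the path has at most $J2^{|S|}\kappa^H$ narrow switches.

Consider a saturated interval of positive rank, with support $A$, and let $j$ maximize $|A^j|$. Since $|A^j|\ge2$, player $j$ switches between two periods of the interval. The memory she leaves behind has at most $|A^{-j}|$ distinct entries, and $|A^{-j}|\le\kappa$ because $A$ is viable. This switch is narrow.

Now take any finite initial segment of the path, and cut it between $t$ and $t+1$ whenever a narrow switch occurs at $t$. No piece has a saturated subinterval of positive rank. By Lemma 2 the segment meets at most

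$$\bigl(1+J2^{|S|}\kappa^H\bigr)(2H+2)^d$$

runs. The same bound therefore holds for the whole path, and Lemma 1(d) completes the proof. $\square$

For the lower bound we first construct a long sequence of play, and then find rules that generate it. A *word* is a finite sequence of profiles. For $a\in S^i$, the *$a$-trace* of a word lists the payoffs $u^i(s)$ at those of its profiles that have $s^i=a$. A *window* consists of $H$ consecutive entries of a trace. Two windows are at *different places* if they belong to different traces or start at different positions. Vectors $x,y$ are *incomparable* if neither $x\ge y$ nor $y\ge x$.

We use the following form of the Lovász local lemma (Alon and Spencer 2016, Corollary 5.1.2). Suppose each of finitely many events has probability at most $\pi$ and is mutually independent of all but at most $D$ of the others. If $e\pi(D+1)\le1$, then with positive probability none of them occurs.

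**Lemma 3** *Let $\Gamma$ be generic with $\kappa\ge2$. Let $A$ be a viable subgame attaining $\kappa$, and put $N=|A|$. There is a constant $C_0$ such that, for all large $H$, some word over $A$ has the following properties.*

*(a) It is a concatenation of $\Lambda\ge\kappa^H\exp(-C_0\sqrt H\log H)$ segments, each of which uses every strategy of $A$ at least $H/(4N)$ times.*

*(b) For each strategy $a$ of $A$, every window of the $a$-trace contains $\mathrm{hi}(a)$.*

*(c) Any two windows of the same player at different places are incomparable.*

**Proof.** Constants in $O(\cdot)$ depend only on $\Gamma$. Put $K_i=|A^{-i}|$, so that $2\le\kappa\le K_i\le N$, and put

$$\ell=\lceil\sqrt H\rceil,\qquad L=2N\ell,\qquad Q=2NL,\qquad R=\lfloor H/(4N\ell)\rfloor .$$

Number the profiles of $A$ from $0$ to $N-1$. We use three kinds of words.

- The *marker* lists the profiles in order, repeating each $L$ times.
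- The *pad* lists them in order, repeating profile $r$ exactly $2^r$ times.
- A *shuffle* is a uniformly random arrangement of $\ell$ copies of every profile.

A segment consists of one marker, then $Q$ pads, then $R$ shuffles. Concatenate $\Lambda$ segments, with all shuffles independent. We choose $\Lambda$ at the end. The positions occupied by markers, pads and shuffles in each trace are not random.

For $a\in A^i$ let $z_a<2^N$ be the length of the $a$-trace of the pad. By uniqueness of binary expansions, $z_a\ne z_b$ for distinct $a,b\in A^i$. The $a$-trace of a segment has length

$$P_a=K_iL+Qz_a+RK_i\ell=\frac{K_iH}{4N}+O(\ell).$$

For large $H$ and distinct $a,b\in A^i$, it follows that

$$\frac H{4N}\le P_a\le\frac H3,\qquad Q\le|P_a-P_b|\le\frac{P_b}2. \tag{1}$$

The first pair of inequalities also holds when $A^i=\{a\}$.

*Step 1: windows of different strategies.* The $a$-trace contains $L$ consecutive copies of $\mathrm{hi}(a)$ once every $P_a$ positions. Since $L\le P_a\le H/3$, any window $x$ of this trace equals $\mathrm{hi}(a)$ on two intervals of coordinates

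$$[p,\,p+L-1]\quad\text{and}\quad[p+P_a,\,p+P_a+L-1].$$

This proves (b).

Let $y$ be a window of another strategy $b\in A^i$. Markers in the $b$-trace have length at most $NL$ and recur every $P_b$ positions. If both intervals met a marker in $y$, then $P_a$ would differ from a multiple of $P_b$ by less than $NL+L\le Q$. This contradicts (1).

So on one of the two intervals $y$ is covered by traces of pads and shuffles. For large $H$ each of these has length at most $N\ell=L/2$, so the interval contains one of them entirely. That trace contains $\mathrm{lo}(b)$. By viability and genericity, $\mathrm{hi}(a)>\mathrm{lo}(b)$. Hence $y\not\ge x$. Exchanging the roles of $a$ and $b$ gives $x\not\ge y$. This holds for every realization of the shuffles.

*Step 2: windows of the same strategy.* Fix $a\in A^i$ and write $K=K_i$. Replace its $K$ distinct payoffs in $A$ by their ranks $1,\dots,K$.

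By (1), a window meets $O(1)$ segments. Hence all but $O(\ell)$ of its entries belong to shuffle traces lying entirely inside it. Each shuffle trace has average rank $(K+1)/2$, so the sum of any window is $H(K+1)/2+O(\ell)$. Two comparable windows therefore differ in at most $\Delta$ coordinates, where $\Delta=O(\ell)$.

Consider the windows starting at positions $p<q$. Put $g=\min(H,q-p)$. Together they occupy a set $F$ of $H+g$ positions. The entries on $F$ are determined by the first $g$ entries of the earlier window, together with the coordinates at which the later window differs from the earlier one and its values there. When the windows overlap, one recovers the entries from left to right. So at most $K^g(1+HK)^\Delta$ assignments to $F$ make the windows comparable.

The $a$-trace of a shuffle is uniform on a set of size

$$\mu=\frac{(K\ell)!}{(\ell!)^K}\ge\frac{K^{K\ell}}{(K\ell+1)^K}.$$

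The inequality holds because $\mu$ is the largest of at most $(K\ell+1)^K$ multinomial coefficients with sum $K^{K\ell}$. Let $\nu$ be the number of shuffle traces lying entirely in $F$. Then $\nu K\ell\ge H+g-O(\ell)$ and $\nu\le2H/\ell$. Each assignment to $F$ has probability at most $\mu^{-\nu}$. The probability that the two windows are comparable is thus at most

$$K^g(1+HK)^\Delta\,K^{-H-g+O(\ell)}(K\ell+1)^{2KH/\ell}\ \le\ \pi:=\kappa^{-H}\exp\bigl(C_1\sqrt H\log H\bigr),$$

where $C_1$ depends only on $\Gamma$.

*Step 3: all pairs at once.* For each pair of windows in the same trace, consider the event that they are comparable. It is determined by the at most $2H$ shuffles that meet those windows. A shuffle meets at most $H+N\ell\le2H$ windows in each of at most $J$ traces. Each window belongs to at most $\Lambda H$ pairs. So an event shares a shuffle with at most $4J\Lambda H^3$ events, itself included.

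The local lemma therefore applies with $\Lambda=\lfloor(4eJH^3\pi)^{-1}\rfloor$. It gives a realization in which none of these events occurs. Together with Step 1 this proves (c). Property (a) follows from (1) and the value of $\Lambda$. $\square$

**Proof of Proposition 1(ii).** Strictly increasing tie-free rules exist, and always $\tau\ge1$. We may therefore assume that $\kappa\ge2$ and, by enlarging $C$, that $H$ is large.

Take the word of Lemma 3. Its first $4N$ segments use every strategy of $A$ at least $H$ times. Give each such strategy its last $H$ payoffs from these segments as its initial memory. Give each strategy $b$ outside $A$ the memory $\mathrm{lo}(b)\mathbf 1$. Write the rest of the word as $s(1),\dots,s(t^*)$.

Let $x^i(t)$ be the memory of $s^i(t)$ just before period $t$, if play follows this word. Define

$$\phi^i(x)=\max\bigl(\{0\}\cup\{t^*+1-t:\ 1\le t\le t^*,\ x\ge x^i(t)\}\bigr),\qquad f^i(x)=\phi^i(x)+w^i\cdot x .$$

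Choose the positive vector $w^i$ so small that $|w^i\cdot x|<1/2$ for every possible memory $x$. Choose it also outside the finitely many hyperplanes on which two distinct possible memories would tie. Since $\phi^i$ is nondecreasing, $f^i$ is strictly increasing in every coordinate. By genericity it is tie-free.

Suppose play has followed the word before period $t\le t^*$. We have $\phi^i(x^i(t))\ge t^*+1-t$. Let $y$ be the current memory of any other strategy $b$ of player $i$. We claim that $y\not\ge x^i(t')$ for all $t'\le t$.

- If $b\in A^i$, then $y$ is a window at a different place from each of $x^i(1),\dots,x^i(t)$, and Lemma 3(c) applies.
- If $b\notin A^i$, then $y=\mathrm{lo}(b)\mathbf 1$. By Lemma 3(b), $x^i(t')$ has an entry $\mathrm{hi}(a)$ with $a\in A^i$, and $\mathrm{hi}(a)>\mathrm{lo}(b)$.

Hence $\phi^i(y)\le t^*-t$, and $s^i(t)$ is the unique best strategy. By induction play follows the entire word. The profile changes during the last segment, so $\tau\ge\Lambda-4N$. This gives the stated bound. $\square$

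The proof explains why the largest strategy set is divided out in $\kappa$. Its owner faces the fewest opposing profiles, so she has the fewest memories with which to leave a strategy. Once these are used up, the subgame can no longer remain fully in use.

## 4 Ties and Stalemates

We now allow arbitrary finite games and arbitrary monotonic rules, with random tie-breaking. A player may then switch without being forced out, and play may never settle.

For a nonempty set $X\subseteq S$, not necessarily a product, let $X^i$ be the set of player $i$'s strategies that occur in it. Put

$$v^i=\min_{s\in X}u^i(s),\qquad D(s)=\{i:\ |X^i|\ge2,\ u^i(s)=v^i\}.$$

**Definition 4** The set $X$ is a *stalemate* if:

(S1) for every $i$, we have $v^i\in V(a)$ for all $a\in X^i$, and $\min V(b)<v^i$ for all $b\in S^i\setminus X^i$;

(S2) for every $s\in X$, the set $D(s)$ is nonempty, and $X$ contains every profile obtained from $s$ by letting each $i\in D(s)$ choose any element of $X^i$.

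In matching pennies the whole of $S$ is a stalemate. In any stalemate some player can earn the same payoff from two different strategies, so generic games have none. Some games with many equal payoffs have none either. Suppose two players with the same options both earn $1$ for matching and $0$ otherwise. By (S2), a stalemate would be a product set with several profiles and a constant payoff, necessarily $0$. Then (S1) would force it to be $S$, which is impossible.

Call a rule *responsive* if $f(x)>f(c\mathbf 1)$ whenever $x\ge c\mathbf 1$ and the newest entry of $x$ exceeds $c$. The average and maximum rules are responsive, as is every monotonic rule when $H=1$.

**Proposition 2** *Let $\Gamma$ be any finite game, with random tie-breaking.*

*(i) If $\Gamma$ has no stalemate, then for every $H$, all monotonic rules and every initial state, play converges almost surely to an LME. Moreover $\mathbb E\tau\le C^H$, where $C$ depends only on $\Gamma$ and $\delta$.*

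*(ii) If $\Gamma$ has a stalemate, then for every $H$ and all responsive monotonic rules there is an initial state from which no path reaches a resting state.*

**Proof.** (i) Call a period *productive* if some player is forced out in it or it ends in a resting state. We claim that from every state some path has a productive period within $H|S|$ periods.

Suppose this fails at $m$. By Lemma 1(b), the numbers $c^i$ and sets $G^i$ keep their initial values on all paths of that length from $m$. Put

$$D'(s)=\{i:f^i(u^i(s)\mathbf 1)=c^i\}.$$

Draw an arrow from $s$ to every profile obtained by letting each $i\in D'(s)$ choose any element of $G^i$. Fix $s_0\in\times_iB^i(m)$.

As long as nobody is forced out, a profile $s$ that can be chosen can be played $H$ times in a row. By Lemma 1(b), the profiles that can be chosen next are exactly those to which $s$ has an arrow. Every profile $s$ reachable from $s_0$ by arrows is reachable through at most $|S|$ profiles, counting both ends. Playing each of them $H$ times shows that

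$$s^i\in G^i\ \text{ and }\ f^i(u^i(s)\mathbf 1)\ge c^i\ \text{ for all }i,\qquad D'(s)\ne\emptyset. \tag{2}$$

The last assertion holds because the state reached would otherwise rest.

Among the reachable profiles choose a strongly connected set $X$ that no arrow leaves. We show that it is a stalemate.

Suppose $|X^i|\ge2$. Each $a\in X^i$ is abandoned along some arrow in $X$. So there is $s\in X$ with $s^i=a$ and $i\in D'(s)$. Since $f^i(c\mathbf 1)$ is strictly increasing in $c$, (2) gives $u^i(s)=v^i$ and $f^i(v^i\mathbf 1)=c^i$. Thus $v^i\in V(a)$, and on $X$ the conditions $i\in D'(s)$ and $i\in D(s)$ agree. As no arrow leaves $X$, we have $X^i=G^i$. Every $b\notin X^i$ has evaluation below $f^i(v^i\mathbf 1)$, so it remembers a payoff below $v^i$.

Suppose instead that $X^i=\{a\}$. Clearly $v^i\in V(a)$. Player $i$ belongs to no $D'(s)$ with $s\in X$, since otherwise $X^i$ would contain $G^i$, which would have at least two elements. Hence $f^i(v^i\mathbf 1)>c^i$. When she plays $a$, every other strategy has evaluation at most $c^i$, and so remembers a payoff below $v^i$.

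Thus (S1) holds. Also $D'=D$ on $X$, so (S2) follows from (2) and the choice of $X$. This contradiction proves the claim.

After any history, then, the expected wait for a productive period is at most $H|S|\,\delta^{-nH|S|}$. By Lemma 1(c), players are forced out at most $\sum_iJ_i|S^{-i}|^H\le n|S|^H$ times. Among the first $n|S|^H+1$ productive periods, one must end in a resting state. Therefore

$$\mathbb E\tau\le1+\bigl(n|S|^H+1\bigr)H|S|\,\delta^{-nH|S|}.$$

(ii) Let $X$ be a stalemate and fix $s(0)\in X$. Give $s^i(0)$ the memory $u^i(s(0))\mathbf 1$. Give the other strategies in $X^i$ the memory $v^i\mathbf 1$, and give each $b\notin X^i$ the memory $(\min V(b))\mathbf 1$. By (S1) this is a state. We show by induction that the following hold after each period $t\ge0$.

- We have $s(t)\in X$, and the newest entry for $s^i(t)$ is $u^i(s(t))$.
- Strategies in $X^i$ remember only payoffs of at least $v^i$.
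- Strategies in $X^i\setminus\{s^i(t)\}$ have evaluation $f^i(v^i\mathbf 1)$, and strategies outside $X^i$ have lower evaluations.

They hold at $t=0$. If they hold at $t$, then $s^i(t)\in B^i(m(t))\subseteq X^i$. Player $i$ can switch only if $|X^i|\ge2$ and $s^i(t)$ has evaluation exactly $f^i(v^i\mathbf 1)$. By responsiveness this requires $i\in D(s(t))$. So $s(t+1)\in X$ by (S2), and the three properties persist.

If $m(t)$ rested, it would rest at $s(t)$. Any $i\in D(s(t))$ would then have the memory $v^i\mathbf 1$ for her current strategy. This gives $B^i(m(t))=X^i$, which is not a singleton. $\square$

In generic games, ties do not move the boundary between polynomial and exponential time.

**Corollary 1** *Let $\Gamma$ be generic, with random tie-breaking and fixed $\delta$. If $\kappa=1$, then $\mathbb E\tau\le(H+1/\delta)(2H+2)^d$ for all monotonic rules and initial states. If $\kappa\ge2$, the supremum of $\mathbb E\tau$ over monotonic rules and initial states is $\exp(\Theta(H))$.*

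**Proof.** The second statement follows from Propositions 1(ii) and 2(i).

Let $\kappa=1$, and suppose some saturated interval has positive rank. Its support is viable, so exactly one player uses several strategies in it. Her memories of those strategies are constant vectors that do not change during the interval. By genericity their evaluations are distinct, so she cannot use two of them. This is a contradiction.

By Lemma 2, every path therefore has at most $(2H+2)^d$ runs. After $H$ periods of a run the state is fixed. Either it rests, or the run ends with probability at least $\delta$ in each further period. The bound follows. $\square$

## 5 Specific Evaluation Rules

The rules emphasized by Huck and Sarin all ignore the order of the remembered payoffs. This makes them much faster than the worst case when $\kappa\ge2$.

**Proposition 3** *Consider an inertial path in any finite game, and let $K=\max_i|S^{-i}|$.*

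*(a) If all players use the minimum rule, then $\tau\le|S|+1$.*

*(b) If all players use the maximum rule, then $\tau\le1+n|S|H$.*

*(c) If every rule is invariant under permutations of the memory, then $\tau\le1+JH(H+1)^{K-1}$.*

*Moreover, in some generic $2\times2$ game the average rule is tie-free for every $H$ and has $\tau\ge H^2/2-4H$ from some initial state.*

**Proof.** (a) Suppose $s$ is played in periods $t<t'$. When player $i$ first chooses $s^i$ after period $t$, its evaluation is at most $u^i(s)$. By Lemma 1(a), $c^i\le u^i(s)$ from then on. At the start of period $t'$, every entry in the memory of $s^i$ is at least $c^i$, and appending $u^i(s)$ preserves this. So nobody is ever forced out again. Some profile is repeated by period $|S|+1$.

(b) and (c) The evaluation of $a\in S^i$ takes at most $|S^{-i}|$ values under the maximum rule. It takes at most $(H+1)^{K-1}$ values under a permutation-invariant rule. Apply Lemma 1(c) and (d).

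For the last statement, label each player's strategies $1$ and $2$, fix an irrational $\eta\in(0,1/4)$, and consider this game.

| | 1 | 2 |
|---|---|---|
| **1** | $1,\ 0$ | $0,\ 1+\eta$ |
| **2** | $\eta,\ 1$ | $1+\eta,\ \eta$ |

Say that the row player wins on the diagonal and the column player wins off it. Put $k=\lfloor H\eta\rfloor$. A player who remembers $\lambda_1$ and $\lambda_2$ losses for her two strategies strictly prefers strategy 1 if $\lambda_2-\lambda_1\ge k+1$. Otherwise she strictly prefers strategy 2.

Write $[\lambda]$ for the memory with $H-\lambda$ wins followed by $\lambda$ losses. Suppose a strategy with memory $[\lambda]$, where $H/2\le\lambda<H$, wins $x\ge H/2$ times and then keeps losing. Its loss count does not rise during the wins. After $y\le H$ losses the count is $\max(y,H-x)$. So the count first exceeds $\lambda$ at $y=\lambda+1$, and the memory is then $[\lambda+1]$.

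Now let both players have memories $[\lambda]$ and $[\lambda+k+1]$, except that the column player's first memory has since received at least $H/2$ consecutive wins. If $H/2\le\lambda\le H-k-2$, the preceding paragraph shows that play passes through

$$(1,1),\quad(1,2),\quad(2,2),\quad(2,1)$$

in runs of lengths $\lambda+1$, $\lambda+1$, $\lambda+k+2$ and $\lambda+k+2$. The state then has the same form, with $\lambda+1$ in place of $\lambda$. Starting from $\lambda=\lceil H/2\rceil$ gives at least $H/4-2$ such rounds, each longer than $2H$. $\square$

## 6 Discussion

The exact rate in Proposition 1 is proved for tie-free rules, and the upper bound also covers inertial tie-breaking. Some restriction of this kind is needed.

To see this, take a $2\times2$ game in which each player's first strategy pays $0$ or $3$ and her second pays $1$ or $2$. Then $\kappa=2$. Let both players evaluate a memory by the midpoint of its largest and smallest entries. Both are tied as long as no memory is constant. Fix a schedule that cycles through the four profiles, let it generate the initial memories, and let a tied player follow it with probability $1-\delta$.

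A memory can be constant only if some profile is absent from the last $H$ periods, counting the scheduled play that produced the initial state. That profile must have been missed on at least $\lfloor H/4\rfloor$ scheduled occasions. So the first constant memory appears in any given period with probability at most $4(2\delta)^{\lfloor H/4\rfloor}$. Since one appears by period $\tau+H-1$,

$$\liminf_{H\to\infty}(\mathbb E\tau)^{1/H}\ge(2\delta)^{-1/4}.$$

This exceeds $\kappa$ when $\delta<1/32$. We have not determined the exact rate for any particular random tie-breaking procedure, such as the uniform one.

Two other gaps remain. The bounds in Proposition 1 differ by a factor $\exp(O(\sqrt H\log H))$. The degree in Proposition 3(c) is shown to be best possible only for $2\times2$ games. We also do not treat Huck and Sarin's perturbed model, in which remembered payoffs mutate.

## 7 Conclusion

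Under random tie-breaking, convergence to an LME is guaranteed for all memory lengths, monotonic rules and initial states exactly in the games without a stalemate. Monotonicity alone does not make convergence fast. In a generic game with tie-free rules the worst case takes $(\kappa+o(1))^H$ periods, and $\kappa$ depends only on how each player ranks her payoffs. When $\kappa\ge2$, a polynomial guarantee requires a further assumption on the rules. For tie-free rules, ignoring the order of past payoffs is enough.
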